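# Logarithmically Many Quantum Quenches Connect Any Two States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single quench conserves the whole energy distribution, so its initial and final states constrain the Hamiltonian. We ask how many consecutive quenches it takes for every such constraint to disappear. On $L$ qubits, $O(\log L)$ suffice. We draw $O(\log L)$ random nearest-neighbor Hamiltonians and sweep through them back and forth a constant number of times. With high probability, adjusting only the durations then takes every state arbitrarily close to every other state. The same holds for almost every fixed nearest-neighbor Hamiltonian interrupted by random single-qubit pulses. Any $p$ unitarily related pairs of states can be connected simultaneously by $O(p\log L)$ quenches, and $\Omega(p)$ are necessary. For one pair, the logarithm cannot be removed at this level of generality. The proof assumes nothing about the eigenvectors, and in particular does not use eigenstate thermalization.

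---

Li, Zou and Hsieh [1] proposed to reconstruct a local Hamiltonian $H$ from the two endpoints of a quench of unknown duration. Their tool is the family of conservation laws

$$\langle\psi|H^q|\psi\rangle=\langle\phi|H^q|\phi\rangle,\qquad q=1,2,\dots,\tag{1}$$

where $\phi=e^{-iHt}\psi$. The proposal rests on a parameter count: on $L$ qubits, a state has $D=2^L$ amplitudes, whereas $H$ has only $\mathrm{poly}(L)$ couplings. With many pairs of states, reconstruction has since been proved efficient for broad random families of Hamiltonians at typical times, however long [2].

The same parameter count applies when the Hamiltonian is switched several times between preparation and measurement. It suggests that the endpoints remain constrained until the number of switches is exponential in $L$. However, Eq. (1) is lost at the first switch. How many consecutive quenches does it take before the endpoints, known to any finite precision, obey no constraint at all?

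In this Letter, we show that $O(\log L)$ generic quenches are enough. The Hamiltonians are chosen once, at random, and only the durations depend on the states.

Several earlier results are related. Reachability under one time-independent Hamiltonian is studied in Ref. [3]. Generic pairs of Hamiltonians are universal [4], but reaching all states exactly requires at least $2D-2$ durations. A few long evolutions, separated by quenches or pulses, can generate unitary designs [5]. That is a statement about finitely many moments, and it does not imply that a given target is approached.

Closest in spirit is synthesis from diagonal unitaries. Any state can be prepared with $O(L)$ of them [6], or approximated with $O(1)$ of them given ancillas and further circuitry [7]. Any unitary can be built from $O(D)$ of them and Fourier transforms [8]. These constructions rely on explicit bases. Our difficulty is that almost nothing is known about the eigenbasis of an interacting Hamiltonian, so the argument must work for an arbitrary basis.

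*Reachability by a single quench.*—Our main example is the chain used in Ref. [1],

$$H=\sum_{i,a}c_{ia}\sigma_i^a+\sum_{i,a,b}c_{iab}\sigma_i^a\sigma_{i+1}^b .\tag{2}$$

Call $H$ *nonresonant* if its eigenvalues satisfy no relation $\sum_j\nu_jE_j=0$ with $\nu\in\mathbb Z^D\setminus\{0\}$ and $\sum_j\nu_j=0$. Such an $H$ has a simple spectrum. Almost every Hamiltonian of the form (2) is nonresonant (Lemma 1).

Let $\mathbb T(H)$ be the torus of all unitaries diagonal in the eigenbasis of $H$. For nonresonant $H$, Kronecker's theorem gives

$$\overline{\{e^{i\theta}e^{-iHt}:\ \theta\in\mathbb R,\ t\ge0\}}=\mathbb T(H).\tag{3}$$

Equation (1) is equivalent to equality of the energy populations [1]. It is therefore exactly the condition for $\psi$ to come arbitrarily close to $\phi$, up to a phase, in one quench.

*Reachability by consecutive quenches.*—Given $H_0,\dots,H_m$, a *round trip* is the schedule

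$$H_0,H_1,\dots,H_m,\dots,H_1,H_0 .$$

Successive round trips share their endpoints, so $r$ of them contain $2mr+1$ quenches. A random Hamiltonian is *locally invariant* if its law is unchanged under conjugation by any tensor product of single-qubit Clifford gates.

**Theorem 1.** *There are absolute constants $R$ and $L_0$ with the following property. Let $L\ge L_0$ and $m=6\lceil30\log_2L\rceil$. Let $H_0,\dots,H_m$ be independent, locally invariant and almost surely nonresonant. Then the following holds with probability at least $1-1/L$.*

*For every $p\le D$, all orthonormal tuples $(\psi_1,\dots,\psi_p)$ and $(\phi_1,\dots,\phi_p)$, and every $\epsilon>0$, there are nonnegative durations for $Rp$ round trips such that the evolution $U$ satisfies, for some common phase $\theta$,*

$$\|e^{i\theta}U\psi_i-\phi_i\|<\epsilon\qquad(i=1,\dots,p).$$

The hypotheses cover two physical settings.

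1. The $H_i$ are independent samples of Eq. (2), with couplings uniform in $(-1,1)$.
2. $H_i=Q_iHQ_i^\dagger$, where $H$ is any fixed nonresonant Hamiltonian and the $Q_i$ are independent uniformly random products of single-qubit Cliffords. This is evolution under $H$, interrupted by a fixed list of pulses.

The theorem has a direct consequence for tomography. Suppose that $p$ pairs of initial and final states have been recorded, to any finite precision, for an evolution of $Rp$ round trips with unknown and unrestricted durations. Then at least a fraction $1-1/L$ of all candidate lists $(H_0,\dots,H_m)$ fit the data. For a single quench, by contrast, the $q=1$ equation of one pair already imposes a linear constraint on the couplings.

*A classical criterion.*—Let $e^{(i)}_j$ be the eigenvectors of $H_i$, ordered by energy, and put

$$(S_i)_{kj}=|\langle e^{(i)}_k|e^{(i-1)}_j\rangle|^2,\qquad \Gamma=S_m\cdots S_1 .$$

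The doubly stochastic matrix $\Gamma$ describes measuring $H_0,\dots,H_m$ in turn. We say that the list is *mixing* if

$$\Gamma_{kj}\le\frac{3}{2D}\qquad\text{for all }j,k.\tag{4}$$

Let $\mathcal G_r$ be the set of products of torus elements taken along $r$ round trips.

**Theorem 2.** *Under the hypotheses of Theorem 1, the list is mixing with probability at least $1-1/L$.*

**Theorem 3.** *There is an absolute constant $\kappa>0$ such that the following holds for all large $L$. If $1\le m\le\kappa L$ and the list is mixing, then any orthonormal $p$-tuple is mapped exactly to any other by an element of $\mathcal G_{Rp}$, with $R=40000$.*

Theorem 1 follows from these two statements and Eq. (3). We have not optimized the constants. Full proofs are in the Supplemental Material.

Theorem 2 holds because dephasing in a randomly rotated basis is hypercontractive on average, whatever the basis. Growing the chain from both ends makes the bound uniform in both indices.

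For Theorem 3, we first find one choice of phases that delocalizes all $D$ eigenvectors of $H_0$ at once. This yields, for every target, a reachable vector whose amplitudes dominate those of the target up to a constant factor. A bounded number of phase rotations about that vector then gives the target exactly.

*Lower bounds.*—Write $n=12L-9$ for the number of couplings in Eq. (2).

**Theorem 4.**

(a) *Suppose $k(D+n)<p(2D-p)$. The $p$-tuples that can be approached from a given one by $k$ quenches of the form (2) have measure zero, even if the Hamiltonians are chosen freely.*

(b) *For every $L$ and $k$ there is a nonresonant $H$ of the form (2) with the following property. Take at most $\frac12\log_3L$ random copies $Q_iHQ_i^\dagger$. With probability at least $1-e^{-\sqrt L}$, some pair of states cannot be connected to within $1/2$ by any $k$ quenches from this list.*

(c) *With couplings in $[-1,1]$ and durations at most $T$, the fraction of targets that $k$ quenches bring within distance $1/4$ of a given state is at most $(1+4knT)^{kn}\,4^{1-D}$.*

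Part (a) shows that the count $O(p\log L)$ is optimal up to the logarithm. Part (b) shows that the logarithm is needed in Theorem 1 for $p=1$. Part (c) shows that typical targets require durations doubly exponential in $L$. Theorem 1 therefore limits what can be inferred without knowledge of the durations. It is not an efficient method of state preparation.

*Summary.*—The endpoints of one generic quench obey $D-1$ conservation laws. After $O(\log L)$ generic quenches, arranged in round trips, no constraint survives at any finite precision. We leave open whether the particular ensemble (2) needs only a bounded number of quenches, and whether the round trips can be replaced by a sequence without repetitions.

---

# Supplemental Material

## I. Generic Hamiltonians are nonresonant

The following induction adapts Huang's proof that energy gaps are generically nondegenerate [9].

**Lemma 1.** *Almost every Hamiltonian of the form (2) is nonresonant.*

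*Proof.* We first construct, for each $L$, a nonresonant $H^{(L)}$ whose eigenvectors $|j\rangle$ have pairwise distinct values $z_j=\langle j|Z_L|j\rangle$. Take $H^{(1)}=Z_1$, and set

$$H^{(L+1)}=H^{(L)}+\eta\,\big[X_{L+1}+(g+Z_L)Z_{L+1}\big],\qquad g>1 .$$

By degenerate perturbation theory, the eigenvalues are analytic in $\eta$, with

$$E_{j\pm}=E_j\pm\eta\,\omega_j+O(\eta^2),\qquad \omega_j=\sqrt{1+(g+z_j)^2}.$$

As $\eta\to0$, the expectation values of $Z_{L+1}$ tend to $\pm(g+z_j)/\omega_j$. These are pairwise distinct because $g+z_j>0$.

The functions $g\mapsto\omega_j$ are linearly independent, since continuation around $g=-z_j+i$ changes the sign of $\omega_j$ alone. We can therefore fix $g$, outside a countable set, so that the numbers $\omega_j$ are rationally independent.

Suppose $\sum\nu_{j\pm}E_{j\pm}$ vanishes identically in $\eta$, for integers with $\sum\nu_{j\pm}=0$. The zeroth order and the induction hypothesis give $\nu_{j+}+\nu_{j-}=0$. The first order gives $\nu_{j+}-\nu_{j-}=0$. Hence $\nu=0$. Each nontrivial relation thus holds for at most countably many $\eta$, and a suitable small $\eta$ completes the induction.

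Now fix $\nu\neq0$ with zero sum. The product $\prod_{\pi}\sum_j\nu_jE_{\pi(j)}$ over all permutations is a symmetric polynomial in the eigenvalues, hence a polynomial in the couplings. It is nonzero at $H^{(L)}$, so its zero set has measure zero. There are only countably many $\nu$. ∎

## II. Mixing: proof of Theorem 2

In this section, norms of functions refer to the uniform probability measure, and Schatten norms refer to the normalized trace.

### A. One random basis

Write a Hermitian operator on $N$ qubits as $A=\sum_PA_PP$, where $P$ runs over Pauli strings of size $|P|$. We use the following case of the quantum hypercontractive inequality of Montanaro and Osborne [10]:

$$\sum_P(2/3)^{|P|}A_P^2\le\|A\|_{5/3}^2 .\tag{5}$$

**Lemma 2.** *For any unit vector $x$ and a uniformly random product $Q$ of single-qubit Cliffords,*

$$\mathbb E\,\langle x|Q^\dagger AQ|x\rangle^2\le\sum_P(2/3)^{|P|}A_P^2 .$$

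*Proof.* The law of $Q$ is invariant under left multiplication by Pauli strings, so the cross terms vanish. If $P$ has support $B$, then $Q^\dagger PQ$ is, up to sign, uniform among the $3^{|B|}$ strings with that support. The squares of their expectation values sum to at most $2^{|B|}\mathrm{Tr}\rho_B^2\le2^{|B|}$, where $\rho_B$ is the reduced state of $x$. ∎

### B. Growing the chain from both ends

Let $\tau=\lceil30\log_2L\rceil$ and $c=3\tau$, so that $m=2c$. Define functions on pairs of labels by

$$f_s(k,j)=D\,(S_{c+s}\cdots S_{c-s+1})_{kj},\qquad f_0(k,j)=D\delta_{kj}.$$

Each $f_s$ is nonnegative with mean 1. Also $\|f_0\|_2^2=D$ and $f_c=D\Gamma$.

Regard a real function $g(k,j)$ as an operator on $2L$ qubits, diagonal in the basis $e_k^{(c+s)}\otimes e_j^{(c-s)}$. Let $\mathcal Sg$ be its diagonal in the basis $e_k^{(c+s+1)}\otimes e_j^{(c-s-1)}$. Then $\mathcal S$ is doubly stochastic and $f_{s+1}=\mathcal Sf_s$.

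The two new bases are locally invariant, independent of each other, and independent of the earlier ones. Conditionally on the earlier ones, Lemma 2 and Eq. (5) give

$$\mathbb E\|\mathcal Sg\|_2^2\le\|g\|_{5/3}^2,\tag{6}$$

$$\mathbb E\|\mathcal Sg\|_2^2\le\tfrac23\|g\|_2^2\quad\text{if $g$ has mean zero.}\tag{7}$$

Deriving uniform mixing from hypercontractivity is classical [11]. Here, however, the inequalities hold only in expectation for each $g$, so we use De Giorgi's truncation method for the last step. There are three stages of $\tau$ steps each.

*Stage 1.* Hölder's inequality gives $\|f_s\|_{5/3}\le\|f_s\|_1^{1/5}\|f_s\|_2^{4/5}$. By Eq. (6) and Jensen's inequality,

$$\mathbb E\|f_\tau\|_2^2\le D^{(4/5)^\tau}\le2 .$$

*Stage 2.* By Eq. (7), $\mathbb E\|f_{2\tau}-1\|_2^2\le(2/3)^\tau\le L^{-17.5}$.

*Stage 3.* For $0\le s\le\tau$, put

$$h_s=1+\frac{s}{4\tau},\qquad Y_s=\|(f_{2\tau+s}-h_s)_+\|_2^2 .$$

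Let $g=(f_{2\tau+s}-h_{s+1})_+$. Then $\|g\|_2^2\le Y_s$, and the support of $g$ has measure at most $16\tau^2Y_s$. Since $f_{2\tau+s+1}\le h_{s+1}+\mathcal Sg$, Eq. (6) and Hölder's inequality give

$$\mathbb E[Y_{s+1}\mid\text{past}]\le\|g\|_{5/3}^2\le(16\tau^2)^{1/5}Y_s^{6/5}\le L\,Y_s^{6/5}$$

for large $L$. By Markov's inequality, except with probability $2L^{-2.5}+\tau L^{-2}\le1/L$, we have

$$L^{15}Y_0\le\tfrac12,\qquad Y_{s+1}\le L^3Y_s^{6/5}\quad(0\le s<\tau).$$

The second inequality says that $L^{15}Y_{s+1}\le(L^{15}Y_s)^{6/5}$. Hence $Y_\tau\le2^{-(6/5)^\tau}\le D^{-3}$. There are $D^2$ pairs of labels, so

$$\max f_c\le\tfrac54+D\sqrt{Y_\tau}\le\tfrac32 .$$

This is Eq. (4). ∎

## III. From mixing to reachability: proof of Theorem 3

The Hamiltonians are now fixed and satisfy Eq. (4). Write $e_j=e_j^{(0)}$, $b_k=e_k^{(m)}$ and $\mathbb T_i=\mathbb T(H_i)$. Vector norms and traces are unnormalized. Constants in $O(\cdot)$ are absolute, so a small $\kappa$ makes each factor $e^{O(m)}$ below at most $D^{1/100}$.

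The sets $\mathcal G_r$ are closed under inversion and under multiplication by $\mathbb T_0$, and $\mathcal G_r\mathcal G_{r'}=\mathcal G_{r+r'}$.

### A. Moments of random phases

Let $U$ be uniform on a torus, and let $\mathcal D$ be dephasing in its basis. For any $\Omega\ge0$ on $q$ copies,

$$\mathbb E\,U^{\otimes q}\,\Omega\,U^{\dagger\otimes q}\le q!\,\mathcal D^{\otimes q}(\Omega).\tag{8}$$

Indeed, the average keeps only entries between strings of labels that are permutations of each other. It is thus block diagonal with blocks of size at most $q!$, and a positive $d\times d$ matrix is at most $d$ times its diagonal.

For two copies of a vector $y$, with $\rho=\mathcal D(yy^\dagger)$ and $F$ the swap, direct expansion gives

$$\mathbb E\,(Uyy^\dagger U^\dagger)^{\otimes2}=(I+F)\rho^{\otimes2}-\sum_k|y_k|^4|kk\rangle\langle kk|\ \le\ (I+F)\rho^{\otimes2}.\tag{9}$$

### B. Delocalizing all eigenvectors at once

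**Lemma 3.** *There are products $W,W'$ of torus elements along the schedule $0\to m\to0\to m$ such that, with $a=W'e_0$,*

$$\sum_k|\langle b_k|a\rangle|\,|\langle b_k|We_j\rangle|\ge\frac1{32}\qquad\text{for every }j.$$

*Proof.* **First pass.** Let $V$ be a product of independent uniform elements of $\mathbb T_0,\dots,\mathbb T_m$, applied in that order. Iterating Eq. (8) with $q=8$,

$$\mathbb E\sum_{j,k}|\langle b_k|Ve_j\rangle|^{16}\le(8!)^{m+1}\sum_{j,k}\Gamma_{kj}^8\le e^{O(m)}D^{-6}.$$

Fix a $V$ for which all these entries are at most $\lambda$, where $\lambda^2=e^{O(m)}D^{-3/4}$.

**Remaining passes.** For $0\le s\le2m$, let $U_s$ be independent and uniform on $\mathbb T_{|m-s|}$, and let $\mathcal D_s$ be the corresponding dephasing. Fix $j$ and put $x_s=U_s\cdots U_0Ve_j$. Coordinates of $x_s$ are taken in the basis of step $s$. Write $y_k=\langle b_k|x_{2m}\rangle$.

The density matrix $\sigma_s=\mathbb E\,x_sx_s^\dagger$ satisfies $\sigma_{s+1}=\mathcal D_{s+1}(\sigma_s)$, so $\sigma_s\le\lambda^2I$ for all $s$. Iterating Eq. (8) gives

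$$\mathbb E\|x_s\|_{2q}^{2q}\le(q!)^{s+1}\,\mathrm{Tr}\,\sigma_s^q\le(q!)^{s+1}\lambda^{2q-2}.\tag{10}$$

**Second moment.** Let $J$ be the matrix with all entries $1/D$. By Eq. (4), $\Gamma'=3J-2\Gamma$ is doubly stochastic, and

$$\Gamma\Gamma^T=\tfrac34J+\tfrac14\Gamma'\Gamma'^T .$$

The mean populations evolve by $\Gamma\Gamma^T$ over the two passes. Hence $\mathbb E|y_k|^2\ge3/(4D)$ for every $k$.

**Fourth moment.** Let $\rho_s=\mathcal D_s(x_sx_s^\dagger)$ and $\Lambda_s=\mathbb E\rho_s^{\otimes2}$. Applying $\mathcal D_{s+1}^{\otimes2}$ to Eq. (9) gives

$$\Lambda_{s+1}\le\mathcal D_{s+1}^{\otimes2}(\Lambda_s)+\mathcal D_{s+1}^{\otimes2}(F\Lambda_s).$$

In the basis of step $s+1$, the last term is diagonal with entries $\mathbb E|(\rho_s)_{kl}|^2$. It is therefore positive, and by Eq. (10) its trace is $\mathbb E\|x_s\|_4^4\le2^{s+1}\lambda^2$.

We have $\Lambda_0=\sigma_0^{\otimes2}$, and Eq. (4) gives $\sigma_m\le\frac{3}{2D}I$. Consequently,

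$$\Lambda_m\le\frac{9}{4D^2}I+\Xi,\qquad \Xi\ge0,\quad\mathrm{Tr}\,\Xi\le2^{m+1}\lambda^2,$$

with $\Xi$ diagonal in the basis $e_k\otimes e_l$. By Eq. (8),

$$\mathbb E(x_mx_m^\dagger)^{\otimes2}\le\frac{9}{2D^2}I+2\,\Xi .$$

The last $m$ steps leave the identity unchanged. On $\Xi$ we use Eqs. (8) and (4). For large $L$ this gives

$$\mathbb E|y_k|^4\le\frac{9}{2D^2}+2^{m+1}\frac{9}{4D^2}\,\mathrm{Tr}\,\Xi\le\frac5{D^2}.$$

By Hölder's inequality,

$$\mathbb E|y_k|\ge\frac{(\mathbb E|y_k|^2)^{3/2}}{(\mathbb E|y_k|^4)^{1/2}}\ge\frac1{4\sqrt D}.\tag{11}$$

**Concentration.** Apply Eq. (11) with $j=0$, and fix a realization $a=W'e_0$ with $\sum_k|a_k|\ge\sqrt D/4$, where $a_k=\langle b_k|a\rangle$. For fresh phases and any $j$, the quantity $N_j=\sum_k|a_k||y_k|$ then has mean at least $1/16$.

Changing the angles of $U_s$ by $d\theta$ moves the final vector by at most $\|x_s\|_\infty\|d\theta\|_2$. Since $\|a\|_2=1$, the gradient with respect to all angles satisfies $|\nabla N_j|^2\le\sum_s\|x_s\|_\infty^2$ almost everywhere. Equation (10) with $q=8$ gives

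$$\mathbb E|\nabla N_j|^4\le(2m+1)^2\max_s\big(\mathbb E\|x_s\|_{16}^{16}\big)^{1/4}\le e^{O(m)}D^{-21/16}.$$

Lipschitz functions of uniform angles obey the Poincaré inequality $\mathrm{Var}\,g\le\mathbb E|\nabla g|^2$. Applying it to $g=N_j-\mathbb EN_j$ and to $g^2$ yields

$$\mathbb Eg^4\le\mathbb E|\nabla g|^4+4\big(\mathbb Eg^4\;\mathbb E|\nabla g|^4\big)^{1/2},$$

so $\mathbb Eg^4\le18\,\mathbb E|\nabla g|^4$. For large $L$ it follows that

$$\Pr[N_j<1/32]\le e^{O(m)}D^{-21/16}<1/D .$$

By a union bound, one realization $W=U_{2m}\cdots U_0V$ works for every $j$. ∎

### C. Dominating the target

The next lemma belongs to the coefficient problem of de Leeuw, Kahane and Katznelson. The idea of maximizing a convex functional over the unknown phases comes from Nazarov's solution of that problem [12]. We use a maximum principle to obtain a point of the torus itself.

**Lemma 4.** *Let $W$ be unitary and let $a$ be a unit vector. Put $W_{kj}=\langle b_k|We_j\rangle$ and $a_k=\langle b_k|a\rangle$, and suppose $\sum_k|a_k||W_{kj}|\ge\beta$ for all $j$. For every unit vector $\phi$ there is $U\in\mathbb T_m$ such that $v=W^\dagger Ua$ satisfies*

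$$|\langle e_j|v\rangle|\ge\tfrac12\beta^2\,|\langle e_j|\phi\rangle|\qquad\text{for all }j.$$

*Proof.* Put $r_j=|\langle e_j|\phi\rangle|$. Choose $w$ to maximize

$$\Phi(w)=\sum_k|a_k||y_k|,\qquad y_k=\sum_jW_{kj}w_j,$$

subject to $|w_j|=r_j$ for all $j$. Choose $U$ so that $(Ua)_k=|a_k|\,y_k/|y_k|$ whenever $y_k\ne0$.

Fix $j$ with $r_j>0$. Let $h(z)$ and $y_k(z)$ be the values of $\Phi$ and $y_k$ when $w_j$ is replaced by $z$.

If $a_kW_{kj}\ne0$, then $y_k\ne0$ at the maximizer. Otherwise $h(w_je^{i\theta})+h(w_je^{-i\theta})-2h(w_j)$ would be at least a positive multiple of $|\theta|$ for small $\theta$, contradicting maximality. So $h$ is differentiable at $w_j$, with

$$dh=\mathrm{Re}\big(\langle v|e_j\rangle\,dz\big).$$

On the disc $|z|\le r_j$ we have $\|y(z)\|_2\le1$, hence $h(z)\le1$. By the Cauchy–Schwarz inequality, the distributional Laplacian satisfies

$$\Delta h=\sum_{k:\,W_{kj}\ne0}\frac{|a_k||W_{kj}|^2}{|y_k(z)|}\ge\frac{\big(\sum_k|a_k||W_{kj}|\big)^2}{h(z)}\ge\beta^2 .$$

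Thus $h(z)-\beta^2|z|^2/4$ is continuous and subharmonic on the disc. Its maximum is attained on the boundary, and hence at $w_j$. The outward derivative there is nonnegative, which gives $|\langle v|e_j\rangle|\ge\beta^2r_j/2$. ∎

### D. Reaching the target exactly

A *phase rotation about* a unit vector $v$ is a unitary $I+(e^{i\alpha}-1)vv^\dagger$.

**Claim.** *If $x\neq y$ are unit vectors, some phase rotation about $(x-y)/\|x-y\|$ maps $x$ to $y$.*

Indeed, their components orthogonal to $x-y$ agree, so their components along it have the same modulus.

The following is a form of exact amplitude amplification [13] that uses no ancilla.

**Lemma 5.** *Let $v,\phi$ be unit vectors whose coordinates in the basis $e_j$ satisfy $|\phi_j|\le C|v_j|$. Then $\lceil\pi C/2\rceil$ phase rotations about $v$, interleaved with elements of $\mathbb T_0$, map $v$ to $\phi$.*

*Proof.* On the support of $v$, put $\xi_j=|\phi_j|/|v_j|$ and

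$$\xi_j(\theta)=\sqrt{\xi_j^2\cos^2\theta+\sin^2\theta},\qquad0\le\theta\le\pi/2 .$$

The vectors with moduli $\xi_j(\theta)|v_j|$ have norm 1 and form one $\mathbb T_0$-orbit $O_\theta$. We have $\phi\in O_0$ and $v\in O_{\pi/2}$. It suffices to connect $O_\theta$ and $O_{\theta'}$ by one rotation whenever $0<\theta'-\theta\le1/C$.

Set $\ell=\sin\theta'$. We claim that

$$|\xi_j(\theta)-\xi_j(\theta')|\le \ell\le\xi_j(\theta)+\xi_j(\theta').$$

The second inequality holds because $\xi_j(\theta')\ge\ell$. If $\xi_j\le1$, the first follows from $0\le\xi_j(\theta')^2-\xi_j(\theta)^2\le \ell^2$. If $\xi_j>1$, it follows because $|d\xi_j(\vartheta)/d\vartheta|\le\xi_j\sin\vartheta\le C\ell$ on $[\theta,\theta']$.

These are triangle inequalities. So there are complex numbers $\zeta_j,\zeta_j'$ with moduli $\xi_j(\theta),\xi_j(\theta')$ and $\zeta_j-\zeta_j'=\ell$. The vectors $(\zeta_jv_j)\in O_\theta$ and $(\zeta'_jv_j)\in O_{\theta'}$ differ by $\ell v$, and the Claim applies. ∎

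*Proof of Theorem 3.* Let $\phi$ be any unit vector. Lemmas 3 and 4 give

$$G=W^\dagger UW'\in\mathcal G_3$$

such that $v=Ge_0$ satisfies $|\phi_j|\le2048\,|v_j|$ for all $j$.

A phase rotation about $v$ equals $GU_0G^\dagger$ for some $U_0\in\mathbb T_0$, so it lies in $\mathcal G_6$. By Lemma 5, $\phi$ is the image of $e_0$ under an element of $\mathcal G_r$ with $r=3+6\cdot3217<20000$. Since $\phi$ was arbitrary, conjugating again shows that every phase rotation about every unit vector lies in $\mathcal G_R$.

Now proceed as in Householder's method. Suppose $\psi_1,\dots,\psi_{i-1}$ have been mapped to $\phi_1,\dots,\phi_{i-1}$, and let $\psi_i'$ be the current image of $\psi_i$. Both $\psi_i'$ and $\phi_i$ are orthogonal to $\phi_1,\dots,\phi_{i-1}$. If they differ, the rotation in the Claim maps $\psi_i'$ to $\phi_i$ and fixes the earlier targets. Hence $p$ rotations suffice. ∎

## IV. Lower bounds: proof of Theorem 4

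(a) Let $\Sigma$ be the set of unitaries commuting with some Hamiltonian (2) of simple spectrum. It is the projection of a semialgebraic set of dimension $n+D$. Neither closure nor a polynomial map increases the dimension of a semialgebraic set [14], so $\dim\overline\Sigma\le n+D$.

Simple spectra are dense by Lemma 1, so $\overline\Sigma$ contains every $e^{i\theta}e^{-iHt}$. The approachable tuples therefore lie in a compact polynomial image of $\overline\Sigma^{\,k}$, of dimension at most $k(n+D)$. Orthonormal $p$-tuples form a manifold of dimension $p(2D-p)$.

(b) The operator $\sum_i2^{-i}Z_i$ has a simple spectrum. By Lemma 1, we can choose a nonresonant $H$ so close to it that every element of $\mathbb T(H)$ is within $1/(2k)$ of a unitary diagonal in the computational basis.

A random single-qubit Clifford preserves the $Z$ axis with probability $1/3$. On a given site, all the $Q_i$ do so with probability at least $L^{-1/2}$. Such a site exists except with probability $(1-L^{-1/2})^L\le e^{-\sqrt L}$.

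Every product of $k$ quenches is then within $1/2$ of a unitary commuting with $Z$ on that site. A state with $Z=1$ there stays at distance at least $\sqrt2-1/2$ from every state with $Z=-1$.

(c) The evolution depends on the $kn$ products of a coupling and a duration, each in $[-T,T]$. Round each product to within $1/(4kn)$, using a grid of at most $1+4knT$ points. This changes the final state by at most $1/4$.

Every target in question is thus within $1/2$, up to a phase, of one of at most $(1+4knT)^{kn}$ states. Each such neighborhood has Haar measure at most $4^{1-D}$. ∎
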